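# RATE OF CONVERGENCE OF THE METROPOLIS AND SWENDSEN-WANG DYNAMICS IN THE SEGMENTATION OF NOISY POTTS IMAGES, WITH MANY LABELS OR AT LOW TEMPERATURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the posterior law of the Potts model with $L$ labels on an $n\times n$ image. We assume that $L$ is large and the temperature arbitrary, or that the temperature is low and $L\ge2$ arbitrary. The true image is a grid of rectangular cells with sides at least $(\log n)^2$, each filled with a pure phase of the prior. It is observed through a known independent noise with positive, linearly independent densities, which may leave an arbitrarily weak fixed signal. We prove that, with probability tending to one, the Metropolis and Swendsen-Wang dynamics both have a relaxation time of $n^{o(1)}$ sweeps. For large $L$ this includes the first order transition point, where both dynamics can be exponentially slow in the absence of data.

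## INTRODUCTION

A standard way to segment an image is to put a Potts prior on the labels and to simulate the posterior law with a Markov chain. This law is proportional to $\exp(-\beta U)$, with

$$U(\sigma)=\sum_{<i,j>}\delta_{\sigma_i\ne\sigma_j}+\sum_{i\in S}D_i(\sigma_i),$$

where

- $S=\{1,\dots,n\}^2$ is the set of pixels, with the four nearest neighbors system;
- $\sigma\in\{1,\dots,L\}^S$ is the image of labels;
- $D_i(l)=-\beta^{-1}\log f_l(Y_i)$, where $Y_i$ is the observation at $i$ and $f_l$ is its density when the true label is $l$.

Gaudron (1997) asked whether one should run the Metropolis dynamics or the Swendsen-Wang dynamics, which relabels whole regions. She expressed the critical constants that govern both chains when the image is fixed and the temperature tends to zero. In her experiments both chains often appeared to reach equilibrium within a thousand sweeps at a median temperature, and cluster moves brought no gain when the ground state was not constant. The critical constants do not say how the rate of convergence depends on the size of the image at a fixed temperature. This is the question studied here.

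There are two reasons to expect slow convergence. With arbitrary data terms and three or more labels, minimizing Potts energies is NP-hard (Boykov *et al.* (2001)), and so is approximating their partition functions on general graphs (Goldberg and Jerrum (2007)). With no data and $L$ large, single site dynamics on the torus is exponentially slow at and below the transition temperature, and the Swendsen-Wang dynamics is exponentially slow at the transition (Borgs *et al.* (2012)).

Random data act as a random field. Fast relaxation in a random field is known under spatial mixing hypotheses, which hold when the field is strong (Cesi *et al.* (1997), El Alaoui *et al.* (2023); see also Han (2026)). For weak fields, exponential decay of correlations is known in the planar Ising model (Ding and Xia (2021), Aizenman *et al.* (2020)). Those proofs use monotonicity, as does the conditional mixing theorem of Rebeschini and van Handel (2015), and the Potts posterior is not monotone when $L\ge3$. Without monotonicity, Dario *et al.* (2021) and El Alaoui and Montanari (2019) control averages over the sites, which does not give a spectral gap. The sampler of Borgs *et al.* (2020) works at all temperatures for large $L$, but has no data term. We know of no earlier polynomial bound on the relaxation time for three or more labels with weak noisy data at low temperature.

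We prove that both dynamics relax in $n^{o(1)}$ sweeps, with high probability, as soon as $\max(\beta,\log L)$ exceeds an absolute constant. The true image may contain many regions, provided it is a grid of large rectangular cells, each drawn from a pure phase of the prior. The noise must be the one used in $U$, with positive and linearly independent densities. The precise statement is Theorem 1.4.

The proof starts from Bayes' formula, in the form known as the Nishimori identity (Nishimori (2001)): averaged over the data, a posterior sample is a prior sample. A Peierls estimate for the prior (section 2) therefore holds for the posterior, but only under the boundary condition that generated the data. A spectral gap requires all boundary conditions. The main step (section 3) is that the data confine the effect of a wrong boundary condition to a layer of bounded depth. Section 4 shows that such layers do not transmit influence. Section 5 derives a Poincaré inequality, and section 6 applies it to the two dynamics. Borrowed techniques are credited where they are used.

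## 1. DESCRIPTION OF THE MODEL AND OF THE DYNAMICS

**NOTATION 1.1.** Distances and diameters in $\mathbb Z^2$ refer to the sup norm $|\cdot|$. Paths and connected sets refer to nearest neighbor bonds.

A boundary condition for a rectangle $R$ is an element $\xi$ of $\{0,1,\dots,L\}^{\mathbb Z^2\setminus R}$. Let $A(\sigma)$ be the number of bonds with at least one end in $R$ whose two ends carry the same value. The prior and posterior laws on $\{1,\dots,L\}^R$ are

$$\mu_R^\xi(\sigma)\propto e^{\beta A(\sigma)},\qquad \mu^\xi_{R,y}(\sigma)\propto e^{\beta A(\sigma)}\prod_{i\in R}f_{\sigma_i}(y_i).$$

We write $\mu^s$ when $\xi$ is constant equal to $s$. Thus $s=0$ is the free boundary condition, and $\mu^0_{S,Y}\propto e^{-\beta U}$. Conditioning on the labels outside a smaller rectangle gives a law of the same form. We denote by $\mu^s_{\mathbb Z^2}$ the limit of $\mu^s_R$ as $R\uparrow\mathbb Z^2$.

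We make the following assumption on the noise.

**(N)** The functions $f_1,\dots,f_L$ are positive, linearly independent probability densities on a common measure space.

An *observation* of an image $\sigma^*$ is a family $(Y_i)$ which, given $\sigma^*$, is independent with densities $f_{\sigma_i^*}$. Assumption (N) holds for Gaussian grey levels with distinct means. It also holds for $f_l(y)\propto\exp(-\beta h\delta_{y\ne l})$ on $\{1,\dots,L\}$, for every $h>0$. This choice gives the energies $U_h$ of Gaudron's experiments.

**DEFINITION 1.2.** Let $\beta_c=\log(1+\sqrt L)$. The *phases* at $\beta$ are the value $0$ if $\beta\le\beta_c$, and the values $1,\dots,L$ if $\beta\ge\beta_c$.

Cut $S$ by horizontal and vertical lines into rectangular cells with sides at least $(\log n)^2$, and assign an arbitrary phase $s(Q)$ to each cell $Q$. A *mosaic* is a random image $\sigma^*$ whose restriction to each cell $Q$ has law $\mu_Q^{s(Q)}$.

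The cells need not be independent, and the dynamics are not told where they are. A single cell, with the same boundary condition in the posterior, is the exactly specified Bayesian model.

**DEFINITION 1.3.** Let $\mu=\mu^\xi_{S,Y}$, the boundary terms being included in the $D_i$.

- A step of the Metropolis dynamics picks a site and a label uniformly, and accepts the new image $\sigma'$ with probability $\min(1,\mu(\sigma')/\mu(\sigma))$. A sweep is $n^2$ steps.
- A step of the Swendsen-Wang dynamics *opens* independently, with probability $1-e^{-\beta}$, each bond of $S$ whose ends have the same label. For each connected component of open bonds, it then proposes a uniform label and accepts it with probability $\min(1,e^{-\beta\Delta})$, where $\Delta$ is the change in $\sum D_i$ on the component. A sweep is one step.

Both chains are reversible for $\mu$ and have non negative eigenvalues (section 6). With $\lambda_2$ the second eigenvalue, the relaxation times in sweeps are

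$$\tau_{Met}=\frac1{n^2(1-\lambda_2^{Met})},\qquad \tau_{SW}=\frac1{1-\lambda_2^{SW}}.$$

**THEOREM 1.4.** *There is an absolute constant $K$ with the following property. Let $L\ge2$ and $\beta>0$ satisfy*

$$\kappa:=\max(\beta,\log L)\ge K.$$

*Assume (N), and let $\eta>0$. There is $n_0=n_0(L,\beta,f,\eta)$ such that, if $n\ge n_0$ and $Y$ is an observation of a mosaic on $S$, then with probability at least $1-1/n$,*

$$\tau_{Met}\le n^\eta\quad\text{and}\quad\tau_{SW}\le n^\eta\qquad\text{for every boundary condition }\xi.$$

On this event, after $t$ sweeps from any image $\sigma_0$, the total variation distance to $\mu$ is at most $\mu(\sigma_0)^{-1/2}\exp(-tn^{-\eta})$.

From now on $\kappa\ge K$, and we fix $\delta_0=10^{-2}$ and $\delta_1=10^{-8}$. Statements about columns also apply to rows.

## 2. DEFECTS OF THE PRIOR LAW

A droplet of a competing phase costs only its perimeter. We therefore measure defects by their diameters.

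**DEFINITION 2.1.** A set $B\subset\mathbb Z^2$ is *$(\delta,w)$-sparse* if it is covered by finitely many sets $O_t$, with marked points $u_t\in O_t$ and integers $d_t\ge\max(1,\operatorname{diam}O_t)$, such that

$$\sum_{t:\,u_t\in\Gamma}d_t\le\delta|\Gamma|\qquad\text{for every finite connected }\Gamma\text{ with }|\Gamma|\ge w.$$

The union of two $(\delta,w)$-sparse sets is $(2\delta,w)$-sparse.

**LEMMA 2.2.** *Let $B$ be $(\delta,w)$-sparse, with $\delta\le1/10$. If a self-avoiding path from $x$ to $x'$ has $m$ sites outside $B$, then*

$$|x-x'|+1\le m+4\delta(w+m).$$

*In particular, a straight segment of $q$ sites contains at most $4\delta(w+q)$ sites of $B$.*

*Proof.* Cut the path into consecutive stretches as follows. If the current site is outside $B$, it forms a stretch by itself. Otherwise choose a set $O_t$ containing it, and end the stretch at the last site of the path in $O_t$. No set is used twice. If $d$ is the sum of the $d_t$ used, then $|x-x'|+1\le m+2d$.

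Replace each stretch of the second kind by a path with the same ends, passing through $u_t$, with at most $5d_t$ sites. Enlarging the result if necessary, we get a connected set containing all these $u_t$, of size between $w$ and $w+m+5d$. Hence $d\le\delta(w+m+5d)$, so $d\le2\delta(w+m)$. $\square$

**DEFINITION 2.3.** Let $P$ be a rectangle. For $s\ge1$, the *defect set* $B_P^s(\sigma)$ is $\{i\in P:\sigma_i\ne s\}$. The defect set $B^0_P(\sigma)$ consists of the sites of $P$ having a neighbor in $P$ with the same label.

We use the standard properties of the random cluster measures with cluster weight $L$: the Edwards-Sokal coupling, the FKG inequality, comparison inequalities and planar duality (Grimmett (2006)). Let $\Phi_p$ be the free measure on $\mathbb Z^2$, and $p_c=1-e^{-\beta_c}$. Duminil-Copin *et al.* (2021) proved that for $L>4$,

$$\lim_{m\to\infty}-\frac1m\log\Phi_{p_c}(0\text{ is connected to graph distance }m)=\lambda+2\sum_{j\ge1}\frac{(-1)^j}j\tanh(j\lambda),\tag{2.1}$$

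where $\lambda>0$ and $\cosh\lambda=\sqrt L/2$. The right side is at least $\lambda-2$, hence at least $\frac13\log L$ for large $L$. This bound is all we need.

**LEMMA 2.4.** *If $K$ is large enough, the following holds. Let $s$ be a phase, $P$ a rectangle, and $D\supset P$ a rectangle or $\mathbb Z^2$. For $\delta\in\{\delta_0,\delta_1\}$ and every integer $w\ge1$,*

$$\mu^s_D\big(B_P^s\text{ is not }(\delta,w)\text{-sparse}\big)\le|P|\,e^{-\kappa\delta w/640}.$$

*Proof.* The event is local, so we may take $D$ finite. Couple $\sigma$ with its random cluster configuration, of parameter $p=1-e^{-\beta}$. This configuration is free if $s=0$ and wired otherwise.

If $s=0$, "cluster" will mean open cluster, and we put $p'=p$. If $s\ge1$, it will mean dual open cluster, translated by $(-\frac12,-\frac12)$, and $p'$ is the dual parameter $L(1-p)/(p+L(1-p))$. In both cases the clusters are those of a free measure on a rectangle, with parameter $p'\le p_c$.

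We first check that, for $r\ge1$,

$$\Phi_{p'}(0\text{ is connected to distance }r)\le e^{-\kappa r/16}.\tag{2.2}$$

If $\beta\le4\log L$, then $\log L\ge\kappa/4$ is large. The FKG inequality gives $\Phi_{p_c}(0\leftrightarrow x)^m\le\Phi_{p_c}(0\leftrightarrow mx)$, so (2.1) yields $\Phi_{p_c}(0\leftrightarrow x)\le L^{-|x|/3}$. The probability in (2.2) is then at most $8rL^{-r/3}\le L^{-r/4}$. If $\beta>4\log L$, then $s\ge1$ and $p'\le Le^{-\beta}\le e^{-3\kappa/4}$. Comparison with Bernoulli percolation gives the bound $(4p')^r$. This proves (2.2).

Put $\theta=\kappa/64$. By (2.2), the cluster $C_0$ of the origin satisfies $\Phi_{p'}(e^{\theta\operatorname{diam}C_0})\le2$. For a finite set $\Gamma$, let $Z_1(\Gamma)$ be the sum of the diameters of the distinct clusters meeting $\Gamma$. Reveal these clusters one at a time. At each stage the rest of the configuration is a free measure on a subgraph, which is dominated by $\Phi_{p'}$. Hence

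$$E\,e^{\theta Z_1(\Gamma)}\le2^{|\Gamma|}.\tag{2.3}$$

When $s=0$, call a site *accidental* if it has no open bond but shares its label with a neighbor. Let $Z_2(\Gamma)$ and $Z_3(\Gamma)$ count the odd and the even accidental sites of $\Gamma$. Given the bonds and all other labels, the isolated odd sites have independent uniform labels. They are thus accidental independently, each with probability at most $4/L$. Since $\log L\ge\kappa/4$ here, we have $1+4e^\theta/L\le2$. So (2.3) holds for $Z_2$, and likewise for $Z_3$. When $s\ge1$, put $Z_2=Z_3=0$.

We cover $B^s_P$ by two kinds of sets:

- the bounding rectangles of the clusters of diameter at least 1, when these rectangles meet $P$, with $u_t$ in the cluster and $d_t$ its diameter;
- the accidental sites of $P$, with $d_t=1$.

For $s\ge1$ this is a cover because a site with $\sigma_i\ne s$ is surrounded by a dual open circuit.

If $B_P^s$ is not sparse, there is a connected $\Gamma$ with $|\Gamma|\ge w$ and $d:=\sum_{u_t\in\Gamma}d_t>\delta|\Gamma|$. It lies within distance $d$ of $P$. Adding at most $2d$ sites gives a connected $\Gamma'$ which meets $P$, with $|\Gamma'|\le3d/\delta$. Then $Z_j(\Gamma')\ge\delta|\Gamma'|/9$ for some $j$. At most $16^m$ connected sets of size $m$ contain a given site. By Markov's inequality, the probability of this event is at most

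$$3|P|\sum_{m\ge w}\big(32e^{-\theta\delta/9}\big)^m\le|P|e^{-\theta\delta w/10}.\qquad\square$$

This fixes $K$. All later constants may depend on $L$, $\beta$ and $f$.

## 3. DEFECTS OF THE POSTERIOR LAW

**NOTATION 3.1.** A *piece of width $w$* is a rectangle $P$ with $w$ columns and at most $5w$ rows. Let $P_j$ be $P$ with its $j$ outer layers removed. For an integer $M$ chosen below, $P_M$ is the *core* of $P$. When the core is not empty, we put

$$\Xi_P^s(y)=\max_\xi\ \mu^\xi_{P,y}\big(B^s_{P_M}\text{ is not }(\delta_0,w)\text{-sparse}\big).$$

The maximum allows the boundary condition to depend on the data.

**PROPOSITION 3.2.** *There are $M$, $w_*$ and $c>0$ with the following property. Let $s$ be a phase, $P$ a piece of width $w\ge w_*$ with a non empty core, and $D\supset P$ a rectangle or $\mathbb Z^2$. If $Y$ is an observation of $\sigma^*\sim\mu_D^s$, then*

$$E\,\Xi_P^s(Y)\le e^{-2cw}.$$

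*Proof.* We use Bayes' formula in the following form. If $Y$ is an observation of $\sigma^*\sim\mu_R^\xi$, then for every event $\mathcal F_y$, possibly depending on the data,

$$E\,\mu^\xi_{R,Y}(\mathcal F_Y)=\Pr(\sigma^*\in\mathcal F_Y).\tag{3.1}$$

*Changing the boundary condition.* At most $12w$ bonds leave $P$. So for all $\xi$ and $y$,

$$\mu_P^\xi\le e^{12\beta w}\mu_P^0,\qquad\mu^\xi_{P,y}\le e^{12\beta w}\mu^0_{P,y}.\tag{3.2}$$

This cost is too large to be combined with Lemma 2.4, but it can be reduced on a frame with few defects. Let $g(l,l')=\delta_{l'\ne s}$ if $s\ge1$, and $g(l,l')=\delta_{l=l'}$ if $s=0$. For $1\le j\le M$ put

$$g_j(\sigma)=\sum_{<i,i'>:\ i\in P_j,\ i'\notin P_j}g(\sigma_i,\sigma_{i'}),\qquad G=\sum_{j=1}^Mg_j.$$

For every $r\ge0$ and every non negative function $F$ of the labels in $P_j$,

$$\mu^\xi_{P,y}\big(F\,1_{g_j\le r}\big)\le e^{2\beta r}\mu^s_{P_j,y}(F),\tag{3.3}$$

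and the same holds without data. To see this, condition on the labels outside $P_j$. If $s\ge1$ and $g_j\le r$, the resulting boundary condition differs from $s$ on at most $r$ bonds. This changes each weight by a factor between $e^{-\beta r}$ and $e^{\beta r}$. If $s=0$, the conditional law has density $e^{\beta g_j}/\mu^0_{P_j,y}(e^{\beta g_j})\le e^{\beta g_j}$ with respect to $\mu^0_{P_j,y}$.

*Reading $G$ from the data.* By (N), the map $\psi\mapsto(\int\psi f_l)_l$ sends the bounded functions onto $\mathbb R^L$. Choose bounded functions $\psi_l$ with $\int\psi_lf_{l'}=\delta_{l=l'}$. Define $\widehat G(y)$ by replacing each term $g(\sigma_i,\sigma_{i'})$ of $G$ with

$$\sum_{l,l'}g(l,l')\psi_l(y_i)\psi_{l'}(y_{i'}).$$

If $Y$ is an observation of a fixed image $\sigma$, then $E\widehat G(Y)=G(\sigma)$. Moreover $\widehat G$ depends on at most $24Mw$ independent variables, each of which enters at most four bounded terms. By McDiarmid's inequality there is $a>0$, independent of $M$, $w$ and $\sigma$, such that

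$$\Pr\big(|\widehat G(Y)-G(\sigma)|>\delta_1Mw\big)\le2e^{-aMw}.\tag{3.4}$$

Choose $M$ with $aM\ge24\beta+1$.

*Conclusion.* Put $r=66\delta_1w$ and $\mathcal F_y=\{\sigma:|\widehat G(y)-G(\sigma)|>\delta_1Mw\}$. Let $\mathcal B$ be the event in the definition of $\Xi^s_P$. Let $\Omega$ be the event that $B_P^s(\sigma^*)$ is $(\delta_1,w)$-sparse and $\sigma^*\notin\mathcal F_Y$. By Lemma 2.4 and (3.4),

$$\Pr(\Omega^c)\le5w^2e^{-\kappa\delta_1w/640}+2e^{-aMw}.$$

The outer ends of the bonds leaving $P_j$ form four segments of total length at most $12w$. Each bond counted by $g_j(\sigma^*)$ has its outer end in $B^s_P(\sigma^*)$. So on $\Omega$, Lemma 2.2 gives $g_j(\sigma^*)\le64\delta_1w$ for all $j$, and hence $\widehat G(Y)\le65\delta_1Mw$. Every $\sigma\notin\mathcal F_Y$ then has $G(\sigma)\le Mr$, and so $g_j(\sigma)\le r$ for some $j$. By (3.2) and (3.3), on $\Omega$,

$$\Xi_P^s(Y)\le e^{12\beta w}\mu^0_{P,Y}(\mathcal F_Y)+e^{2\beta r}\sum_{j=1}^M1_{g_j(\sigma^*)\le r}\ \mu^s_{P_j,Y}(\mathcal B).$$

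The law of $\sigma^*$ on $P$ is a mixture of laws $\mu_P^\xi$. In the first term we replace it by $\mu^0_P$, using (3.2). Then (3.1) and (3.4) bound the expectation of this term by $2e^{24\beta w-aMw}\le2e^{-w}$.

In the $j$-th term of the sum, we apply (3.3) without data to $F(\sigma^*)=E[\mu^s_{P_j,Y}(\mathcal B)\mid\sigma^*]$, and then (3.1). The expectation of the whole second term is at most

$$e^{4\beta r}\sum_{j=1}^M\mu^s_{P_j}(\mathcal B)\le5Mw^2\exp\big(264\kappa\delta_1w-\kappa\delta_0w/640\big)\le5Mw^2e^{-\kappa\delta_0w/1280}.$$

Since $\Xi_P^s\le1$, adding $\Pr(\Omega^c)$ to these two bounds proves the proposition. $\square$

## 4. INFLUENCE OF THE BOUNDARY CONDITION

**DEFINITION 4.1.** A *pair of copies* on a rectangle $R$ consists of independent images $\sigma\sim\mu^\xi_{R,Y}$ and $\sigma'\sim\mu^{\xi'}_{R,Y}$, for some $\xi,\xi'$. Each carries its own open bonds inside $R$, drawn as in Definition 1.3.

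- A bond $<i,j>$ is *blocked* if $\sigma_i=\sigma_i'$, or $\sigma_j=\sigma'_j$, or both $\sigma_i\ne\sigma_j$ and $\sigma'_i\ne\sigma'_j$.
- It is *active* if $\sigma_i\ne\sigma_i'$, $\sigma_j\ne\sigma_j'$, and it is open in at least one copy.

Blocked bonds are never active. Given the labels, bonds are inactive independently, each with probability at least $e^{-2\beta}$. Given the labels outside a smaller rectangle, we again have a pair of copies on that rectangle.

The next lemma is the cluster swapping argument of van den Berg (1993) and Sheffield (2005), with bond variables as in Aizenman *et al.* (2020).

**LEMMA 4.2.** *Suppose that $\xi$ and $\xi'$ differ only to the right of $R$. Let $A\subset R$ avoid the last column of $R$. The total variation distance between the laws of $\sigma_A$ and $\sigma'_A$ is at most the probability that an active path joins $A$ to the last column.*

*Proof.* Let $\mathcal N$ be the event that there is no such path. Let $C$ be the set of sites with $\sigma_i\ne\sigma_i'$ that lie in $A$ or are joined to $A$ by an active path. On $\mathcal N$, exchange between the two copies the labels on $C$ and the states of all bonds with an end in $C$.

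A bond leaving $C$ is either closed in both copies, or has the same outer label in both. So open bonds still join equal labels. The weight of a copy is $(e^\beta-1)^{\#\text{open bonds}}$ times a product of one-site factors, and these factors are the same in both copies off the last column. The exchange therefore preserves the joint weight. It also preserves $C$ and the active bonds.

It is thus a measure preserving involution of $\mathcal N$ which exchanges $\sigma_A$ and $\sigma_A'$. $\square$

**LEMMA 4.3.** *After increasing $w_*$, the following holds for every piece of width $w\ge w_*$. If $B^s_{P_M}(\sigma)$ and $B^s_{P_M}(\sigma')$ are $(\delta_0,w)$-sparse for the same $s$, then every path crossing the core from left to right has at least $3w/4$ blocked bonds.*

*Proof.* We may take the path self-avoiding. Let $m$ be its number of sites outside both defect sets. Lemma 2.2 gives $w-2M\le m+8\delta_0(w+m)$, so $m\ge4w/5$ for large $w$. Every bond of the core at such a site is blocked. $\square$

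An active path may still run outside the cores, along the boundary of $R$ or along the line between two cells. These layers are one dimensional and can be cut. This idea goes back to Martinelli *et al.* (1994); see also Ott (2025).

**LEMMA 4.4.** *Let $Y$ be an observation of a mosaic, and $w_0=\lceil7c^{-1}\log n\rceil$. There is $c'>0$ such that, for large $n$, the following holds with probability at least $1-2n^{-3}$. For every rectangle $R\subset S$ with sides at most $H$, every pair of copies on $R$, and every integer $w\in[w_0,(\log n)^2/5]$, the probability that an active path joins two sites at distance at least $2w$ is at most $10H^4e^{-c'w}$.*

*Proof.* By Proposition 3.2, Markov's inequality and a union bound, with probability at least $1-2n^{-3}$ we have $\Xi_P^{s(Q)}(Y)\le e^{-cw}$ for every piece $P$ of width $w\ge w_0$, in either orientation, that lies in a cell $Q$ and has a core. Fix such data.

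Stop the active path when it first reaches distance $2w$ from its origin, say to the right. It crosses $2w+1$ columns while staying within $4w+1$ rows. At most one vertical and one horizontal cell line cut this rectangle. So the path crosses, from left to right, a rectangle $T\subset R$ with $w$ columns, made of one or two pieces stacked vertically, each inside a cell. Counting both orientations, there are at most $2H^4$ choices of $T$. Fix one of them.

With probability at least $1-4e^{-cw}$, the labels satisfy the hypothesis of Lemma 4.3 in each non empty core of $T$. Fix such labels. By Menger's theorem in the dual graph, each core is crossed from top to bottom by at least $3w/4$ bond-disjoint dual paths that cross only blocked bonds. These paths start in distinct dual columns and end in distinct dual columns.

If there are two cores, at least $w/2$ dual columns carry both the end of an upper path and the start of a lower path. Join these paths vertically, and extend them vertically to the top and bottom of $T$. If there is one core, just extend its paths. If there is none, take straight vertical dual paths.

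At most $4M$ rows of $T$ meet no core. In all cases we get at least $w/2$ bond-disjoint dual crossings of $T$, each meeting at most $4M$ bonds that are not blocked. Each of them is entirely inactive with probability at least $e^{-8\beta M}$, independently of the others, and then no active path crosses $T$. So $T$ is crossed with probability at most

$$4e^{-cw}+(1-e^{-8\beta M})^{w/2}\le5e^{-c'w}.\qquad\square$$

Below the scale $\log n$, some rectangles contain misleading data, or lie inside a droplet of another phase. For them we prove a weaker estimate. It uses the classification of planar Potts states: *every Gibbs state of the prior on $\mathbb Z^2$ is a convex combination of the laws $\mu^s_{\mathbb Z^2}$, where $s$ runs over the phases.* See Beffara and Duminil-Copin (2012) for $\beta<\beta_c$, Coquille *et al.* (2014) for $\beta>\beta_c$, and Glazman and Manolescu (2023) for $\beta=\beta_c$.

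**LEMMA 4.5.** *Let $Y$ be an observation of a mosaic. Fix $\varepsilon>0$ and $C_1$, and let $\ell$ be an integer with $\log n\le\ell\le C_1\log n$. There is an integer $v$, independent of $n$, such that for large $n$ the following holds with probability at least $1-n^{-2}$. For every rectangle $R\subset S$ with sides at most $\ell$, every pair of copies on $R$, and every band of $b\ge12v$ consecutive columns of $R$, the probability that no active path crosses the band is at least*

$$\exp\big(-2\beta(24v+32\varepsilon\ell^2/b)\big).$$

*Proof.* Tile $\mathbb Z^2$ by squares $V$ of side $v\ge\max(M,w_*)$. For odd $u$, let $uV$ be the concentric square of side $uv$. Say that $V$ *fails* if a path of non blocked bonds goes from $V$ to the outside of $3V$.

Such a path crosses the short way one of the four $v\times3v$ rectangles that surround $V$. These are the cores of four pieces $P\subset5V$ of width $v+2M$. If $5V\subset R$, Lemma 4.3 shows that $V$ fails with probability at most

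$$\chi_V=\min\Big(1,\ 2\sum_P\min_s\Xi_P^s(Y)\Big),$$

where $s$ runs over the phases. This depends only on the data in $5V$.

By Proposition 3.2 we can fix $v$ so that $E\chi_V\le\varepsilon/2$ when the true image has any of the laws $\mu^s_{\mathbb Z^2}$. The same bound then holds for every Gibbs state. Now $E[\chi_V\mid\sigma^*]$ is a local function, and every limit point of laws $\mu^\xi_{uV}$ as $u\to\infty$ is a Gibbs state. So there is an odd $u\ge5$ such that $E\chi_V\le\varepsilon$ whenever $\sigma^*\sim\mu^\xi_{uV}$, for every $\xi$.

Return to the mosaic, and reset $\chi_V=1$ if $uV$ is not contained in a cell. Let $A\subset S$ be a square of side $\ell$. It meets at most four cells and at most $2\ell^2/v^2$ tiles, of which $O(\ell)$ have been reset. Sort the other tiles by their cell and by their coordinates modulo $u+1$ in the tiling. This gives at most $4(u+1)^2$ classes.

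Within a class, the squares $uV$ are disjoint and not adjacent. Given $\sigma^*$ on the rest of the cell, the variables $\chi_V\in[0,1]$ are independent, with means at most $\varepsilon$. Hoeffding's inequality in each class gives

$$\sum_{V\text{ meeting }A}\chi_V\le4\varepsilon\ell^2/v^2,\tag{4.1}$$

except with probability $e^{-c''\ell^2}$, for some $c''>0$ and large $n$. So (4.1) holds for all $A$ with probability at least $1-n^{-2}$. Fix such data.

At least $b/v-6\ge b/(2v)$ columns of tiles are such that $5V$ lies within the columns of the band. In one of them, the sum of $\chi_V$ over the tiles meeting $R$ is at most $8\varepsilon\ell^2/(vb)$. At most six of these tiles have $5V\not\subset R$, and we count them as failing. The number $X$ of failing tiles in this column is a function of the labels, and

$$EX\le6+8\varepsilon\ell^2/(vb).$$

An active crossing of the band must visit a failing tile of this column and leave it. This is impossible if the at most $4vX$ bonds leaving those tiles are inactive. By Jensen's inequality, this last event has probability at least $Ee^{-8\beta vX}\ge e^{-8\beta vEX}$. $\square$

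## 5. CONVERGENCE RATE TOWARDS EQUILIBRIUM

**NOTATION 5.1.** For a law $\mu=\mu^\xi_{R,Y}$ and $A\subset R$, let $\Pi_A$ be the conditional expectation given the labels outside $A$. Norms are those of $L^2(\mu)$. Put

$$\mathcal D_A(\varphi)=\sum_{i\in A}\|\varphi-\Pi_i\varphi\|^2.$$

Let $\gamma(R)$ be the smallest constant such that $\operatorname{Var}_\mu\varphi\le\gamma(R)\mathcal D_R(\varphi)$ for all $\varphi$ and all $\xi$.

We will use twice a standard fact on two orthogonal projections. If $\rho$ is the norm of $\Pi_A\Pi_{A'}$ on centered functions, then $\Pi_A+\Pi_{A'}$ has norm at most $1+\rho$ on them. Hence

$$(1-\rho)\operatorname{Var}_\mu\varphi\le\|\varphi-\Pi_A\varphi\|^2+\|\varphi-\Pi_{A'}\varphi\|^2.\tag{5.1}$$

The next two lemmas are the usual canonical path bound and the usual bisection argument (Martinelli (1999), Bertini *et al.* (2002)). We prove them because they must be uniform in the data.

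**LEMMA 5.2.** *If $R$ has sides at most $H$, then $\gamma(R)\le H^2e^{3\beta(H+5)}$.*

*Proof.* Number the sites column by column. Let $\sigma,\sigma'$ be independent with law $\mu$. Let $\sigma^t$ equal $\sigma'$ on the first $t$ sites and $\sigma$ on the others. Then

$$2\operatorname{Var}_\mu\varphi\le|R|\sum_tE\big(\varphi(\sigma^t)-\varphi(\sigma^{t-1})\big)^2.$$

Split $R$ into the sites before $t$, the site $t$, and the sites after $t$. Let $\tilde\mu$ be obtained from $\mu$ by deleting the bonds between these three parts. There are at most $H+5$ such bonds, so $\mu$ and $\tilde\mu$ are within a factor $J=e^{\beta(H+5)}$ of each other.

The three parts are independent under $\tilde\mu$. Hence the $t$-th term is at most

$$2J^2\inf_\psi\tilde\mu\big((\varphi-\psi)^2\big)\le2J^3\|\varphi-\Pi_t\varphi\|^2,$$

where $\psi$ ranges over the functions that do not depend on site $t$. $\square$

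Let $k\ge1$, and let $R$ have $H\ge20k$ columns. Starting after column $\lceil H/4\rceil$, choose $k$ consecutive disjoint bands of $b=\lfloor H/(4k)\rfloor\ge H/(5k)$ columns each. Let $R_t$ be band $t$ together with all columns to its left. Let $R_t'$ be band $t$ together with all columns to its right. Both have at most $3H/4$ columns.

**LEMMA 5.3.** *Suppose that for each $t$ and each pair of copies on $R_t$, with probability at least $p>0$ no active path crosses band $t$. Then*

$$\gamma(R)\le\frac{1+1/k}{1-\sqrt{1-p}}\ \max_t\max\big(\gamma(R_t),\gamma(R'_t)\big).$$

*Proof.* By Lemma 4.2, the conditional laws of the labels on $R\setminus R_t'$, given any two labelings of $R\setminus R_t$, are at total variation distance at most $1-p$. So the Markov kernel $\Pi_{R_t}\Pi_{R_t'}\Pi_{R_t}$ contracts oscillations by the factor $1-p$. Its largest eigenvalue on centered functions is $\rho^2$, whence $\rho\le\sqrt{1-p}$.

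Apply (5.1), and then the Poincaré inequalities in $R_t$ and $R_t'$. Finally average over $t$, using $\sum_t(\mathcal D_{R_t}+\mathcal D_{R_t'})\le(k+1)\mathcal D_R$. $\square$

**PROPOSITION 5.4.** *Under the assumptions of Theorem 1.4, for every $\eta>0$ and all large $n$, we have $\gamma(S)\le n^\eta$ with probability at least $1-1/n$.*

*Proof.* Fix $k$ and $\varepsilon\in(0,1)$, and put $\ell=20kw_0$. We may assume $c\le1$, so that $\ell\ge\log n$. Suppose that the conclusions of Lemmas 4.4 and 4.5 hold.

Starting from $S$, apply Lemma 5.3 repeatedly, always to the longest side $H$ of the current rectangle. Stop when $H\le\sqrt\varepsilon\,\ell$. Each step multiplies that side by at most $3/4$. We bound the product of the factors along any branch of this recursion.

*Steps with $H>\ell$.* There are at most $8\log n$ of them. Take $w=\min(\lfloor b/3\rfloor,\lfloor(\log n)^2/5\rfloor)$, which is at least $w_0$. A crossing of a band joins two sites at distance at least $2w$. So Lemma 4.4 allows $p=1-10H^4e^{-c'w}$, which tends to 1 uniformly over $\ell<H\le n$. For large $n$ each factor is at most $1+2/k$, and their product is at most $n^{16/k}$.

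*Steps with $\sqrt\varepsilon\,\ell<H\le\ell$.* There are at most $2+4\log(1/\varepsilon)$ of them. Here $b\ge\sqrt\varepsilon\,\ell/(5k)$. By Lemma 4.5, each factor is at most

$$4/p\le4\exp\big(2\beta(24v+160k\sqrt\varepsilon\,\ell)\big).$$

*The last rectangle.* By Lemma 5.2, its constant is at most $\ell^2\exp(3\beta(\sqrt\varepsilon\,\ell+5))$.

Since $\ell=O(k\log n)$, we obtain

$$\frac{\log\gamma(S)}{\log n}\le\frac{16}k+Ck^2\sqrt\varepsilon\,\big(1+\log(1/\varepsilon)\big)+o(1),$$

where $C$ does not depend on $k$ or $\varepsilon$. Choose $k$ large, and then $\varepsilon$ small. $\square$

## 6. COMPARISON OF THE SWENDSEN-WANG AND METROPOLIS DYNAMICS

It remains to bound both relaxation times by $\gamma=\gamma(S)$. Comparison through isolated sites is due to Ullrich (2013) and Blanca *et al.* (2019). A comparison of the optimal order for the usual Potts dynamics is proved by Blanca *et al.* (2026). We give a short argument for the version with data terms. It uses the detectability lemma (see Anshu *et al.* (2016)), which we reprove in the case needed.

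**LEMMA 6.1.** *For all data and all boundary conditions,*

$$\tau_{Met}\le L\gamma,\qquad\tau_{SW}\le4Le^{8\beta}(4\gamma+1).$$

*Proof.* For a positive law $\pi$ on the labels, let $m$ be the Metropolis kernel with uniform proposal. It satisfies $m(l,l')\ge\pi(l')/L$. The matrix $\pi(l)m(l,l')$ is the sum of $L^{-1}\min(\pi(l),\pi(l'))$ and a non negative diagonal matrix. So the spectrum of $m$ lies in $[0,1]$.

The Metropolis dynamics is an average of such kernels. Its spectrum is therefore non negative, and its Dirichlet form is at least $\mathcal D_S/(Ln^2)$. This proves the first bound.

Let $\mathsf E$ and $\mathsf O$ be the sets of even and odd sites, and let $\mathsf Q$ be the Swendsen-Wang kernel. Given the open bonds, the labels of the components are independent. The relabeling step is a tensor product of kernels $m$, one for each component. So $\mathsf Q$ is reversible with non negative spectrum. Moreover $\langle\varphi,\mathsf Q\varphi\rangle$ can only increase if we relabel just the components made of a single even site.

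Given the odd labels, this restricted chain is a product of reversible one-site kernels. An even site $i$ is isolated with probability at least $e^{-4\beta}$. Its conditional law is at most $e^{4\beta}$ times the law proportional to $e^{-\beta D_i}$. So every row of its kernel is at least $\alpha=e^{-8\beta}/L$ times its conditional law. The product kernel thus has norm at most $1-\alpha$ on conditionally centered functions, and

$$\langle\varphi,(1-\mathsf Q)\varphi\rangle\ge\alpha\|\varphi-\Pi_{\mathsf E}\varphi\|^2.$$

The same holds for $\mathsf O$. By (5.1), $1-\lambda_2^{SW}\ge\alpha(1-\rho)/2$, where $\rho$ is the norm of $\Pi_{\mathsf O}\Pi_{\mathsf E}$ on centered functions.

To bound $\rho$, let $\varphi=\Pi_{\mathsf E}\varphi$ be centered, and put $\psi=\Pi_{\mathsf O}\varphi$. For $i\in\mathsf E$, let $N_i$ be the set of its neighbors. Projections at non adjacent sites commute, so $\Pi_i$ fixes $\Pi_{\mathsf O\setminus N_i}\varphi$. Hence

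$$\|\psi-\Pi_i\psi\|\le\|\Pi_{\mathsf O\setminus N_i}\varphi-\psi\|.$$

Write the orthogonal decomposition $\varphi=\sum_{A\subset\mathsf O}\varphi_A$, where $\varphi_A=\prod_{j\in A}(1-\Pi_j)\,\Pi_{\mathsf O\setminus A}\varphi$. The function on the right above is the sum of the $\varphi_A$ with $\emptyset\ne A\subset N_i$. A non empty $A$ lies in at most four sets $N_i$. Since the odd sites contribute nothing to $\mathcal D_S(\psi)$,

$$\|\psi\|^2\le\gamma\,\mathcal D_S(\psi)\le4\gamma\big(\|\varphi\|^2-\|\psi\|^2\big).$$

Thus $\rho^2\le4\gamma/(4\gamma+1)$, and $1-\rho\ge1/(8\gamma+2)$. This proves the second bound. $\square$

*Proof of Theorem 1.4.* Apply Proposition 5.4 with $\eta/2$, and then Lemma 6.1. $\square$

## 7. CONCLUSION

For mosaics observed through a noise satisfying (N), with many labels or at low temperature, both relaxation times grow more slowly than any power of the image size. This holds for an arbitrarily weak fixed signal and for every boundary condition. Since $\tau_{SW}\ge1$, cluster moves can improve the relaxation time of Metropolis by at most a factor $n^{o(1)}$ on these images. This is consistent with the absence of gain in Gaudron's experiments.

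The result has limits. It does not cover intermediate temperatures when $L$ is small, because the defects of two copies need no longer be sparse there. It requires the data term to be the true likelihood, and each cell to follow the prior. The constant $K$ is far from practical values, and the argument of Lemma 4.5 gives no explicit $n_0$. Finally, we prove upper bounds only, and the exact order of the two relaxation times remains to be found.
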